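# When Is Deferral Easy? Distribution-Free Algorithms for Learning to Defer with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to defer asks for a classifier together with a rejector that hands some inputs to a human. Finding a good linear pair is NP-hard even when a perfect pair exists. We identify two conditions, either of which makes the problem tractable.

The first is that the human errs with some probability wherever the classifier ought to predict. The realizable problem is then solved by two linear programs, for every feature distribution and with no margin. If the best linear system errs with probability at most $\eta$ at each input, we reach error $O(\eta)$ in quasi-polynomial time. When the Bayes-optimal system is linear and has an accuracy gap, a second label per example gives a constant-factor approximation of the Bayes error.

The second condition is that the data avoid the set where the two decision boundaries meet. For binary labels and *every* human, we then reach error arbitrarily close to $\eta$ in quasi-polynomial time. In particular, intersections of two halfspaces are learnable in quasi-polynomial time even if every point is arbitrarily close to one of the hyperplanes, provided no point is close to both.

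## 1 Introduction

A classifier that works alongside a human does not have to be accurate everywhere. It can give up on the cases the human handles well and fit the others. This is the reason to train the classifier and the rejector jointly. It is also what makes training difficult, because the data do not say which examples the classifier is responsible for.

**Limits of Prior Approaches.** Mozannar et al. (2023) studied this difficulty for linear classifiers and rejectors, a problem they call learning with deferral using halfspaces (LWD-H). They proved it NP-hard in the realizable case, and proposed an integer program and a nonconvex surrogate. Neither has a polynomial running time guarantee. They asked for conditions that permit provably efficient optimization, and for guarantees beyond realizability.

Some condition is needed, short of a major advance. With a constant human, LWD-H is the problem of learning an intersection of two halfspaces. The best known algorithm for that problem takes time $2^{O(\sqrt d)}$, even without noise and with unrestricted output (Lu, 2026).

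**Two Sources of Hardness.** We show that an instance can be very hard only if it is degenerate in two ways at once.

First, the human must be almost infallible on some inputs that the classifier should keep. If the human instead has a chance $\gamma$ of erring on each such input, the human's mistakes give a sample of the classifier's territory. The realizable synthetic benchmark of Mozannar et al. has this property with $\gamma=0.3$.

Second, the data must crowd the *crease*, the intersection of the classifier's hyperplane with the rejector's. Crowding each hyperplane separately is not enough.

**Noise.** Once the human can also err on deferred inputs, the sample of mistakes is contaminated by points with arbitrary labels. The usual learners for bounded (Massart) noise need the correct label to be the likelier one at each point, and that now fails. Our main tool is a polynomial weight that concentrates on a single cell of the unknown system. The algorithm never has to find this weight. It only refines a partition until no low-degree polynomial is correlated with the losses.

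Section 3 sets up the problem, Section 4 treats the realizable case, and Section 5 treats noise. Our contributions are as follows, where $C$ is the number of classes.

- **A Polynomial-Time Algorithm for Realizable LWD-H.** For a fallible human, two linear programs return a linear pair with error $\epsilon$ (Theorem 1).
- **Distribution-Free Noise Tolerance.** For a fallible human and any $k\ge1$, we reach error $(2d)^{1/k}(1+(C-1)/\gamma)\eta+\epsilon$ in time $d^{O(k)}\mathrm{poly}(C/\gamma\epsilon)$ (Theorem 2). With a second label and an accuracy gap, the guarantee is relative to the Bayes error and does not depend on $C$ (Theorem 3).
- **Arbitrary Humans.** For binary labels, an inverse-polynomial margin around the crease gives error $(1+\zeta)\eta+\epsilon$ in quasi-polynomial time, for any fixed $\zeta>0$ (Theorem 4).

## 2 Related Work

Most theory for deferral concerns surrogate losses (Madras et al., 2018; Mozannar and Sontag, 2020; Verma and Nalisnick, 2022). Mao et al. (2024) give surrogates that are both consistent and realizable-consistent. These results describe global minimizers and do not bound the time needed to find them. Our realizable algorithm resembles the method of Okati et al. (2021), which trains the classifier on a subset of the data and then fits a rejector.

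Properly learning two halfspaces is NP-hard (Blum and Rivest, 1988; Khot and Saket, 2011), and the class has exponential dimension complexity (Bun and Juvekar, 2026). Klivans and Servedio (2008), building on Beigel et al. (1995), obtain quasi-polynomial time when *both* halfspaces have a margin; see also Patel and Vempala (2026). Without margins, Alman et al. (2026) and Lu (2026) apply a Forster transform and then guess a spherical cap lying mostly on one side of a target hyperplane. We take from them the aim of isolating one side after this transform, and replace the guessed cap by a weight that only needs to exist. Agnostic guarantees are known for Gaussian-like features (Diakonikolas et al., 2026) and, in time $2^{O(d/\log\log d)}$, on the Boolean cube (Esfandiari and Hajiaghayi, 2027).

For one halfspace with Massart noise, error $\eta+\epsilon$ is achievable in polynomial time (Diakonikolas et al., 2019, 2021; Chen et al., 2020). There is strong evidence that polynomial time cannot do much better (Nasser and Tiegel, 2022; Diakonikolas et al., 2022), so we use $\eta$ as the benchmark when each example has one label. Our partitioning routine is the split-and-merge scheme of Mansour and McAllester (2002) and Kalai and Servedio (2005). We use it in the covariance form that Gopalan et al. (2022) gave for multicalibration (Hébert-Johnson et al., 2018).

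## 3 Learning with Deferral: Problem Setup

An example is a triple $(X,Y,H)$ with features $X\in\mathbb R^d$, label $Y\in[C]$ and human prediction $H\in[C]$. The human may use side information, so $H$ and $Y$ may be dependent given $X$. We take $d\ge2$ and fix the last coordinate of $X$ to be $1$. A *halfspace* is a set $\{w^\top x>0\}$ or $\{w^\top x\ge0\}$. Inputs are rational, and running times omit a polynomial factor in their bit length.

A classifier $m$ and a rejector $r$ have system error
$$L(m,r)=\mathbb P\big(r(X)=0,\ m(X)\ne Y\big)+\mathbb P\big(r(X)=1,\ H\ne Y\big).$$
We compete with an unknown reference system $(m^*,r^*)$. Its *cells* are $A_a=\{r^*=0,\ m^*=a\}$ for $a\in[C]$, and $A_\bot=\{r^*=1\}$. Let $\ell^*(x)$ be its error probability given $X=x$, and put
$$p_a(x)=\mathbb P(Y=a\mid x),\qquad s_a(x)=\mathbb P(Y=a,\ H\ne a\mid x).$$
Pointwise conditions need only hold almost surely.

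**Assumption 1 (Linear Reference System).** For any two cells, some halfspace contains the first and is disjoint from the second.

This covers both parameterizations of Mozannar et al., with ties broken in a fixed order: a linear classifier with a halfspace rejector, and the argmax of $C+1$ linear scores.

Our two conditions follow. No theorem uses both.

**Assumption 2 (Fallible Human).** There is $\gamma\in(0,1]$ such that $s_a(x)\ge\gamma$ for all $a\in[C]$ and $x\in A_a$.

This holds if $m^*$ is more accurate than the human by $\gamma$ at each input it keeps. The human's error rate may otherwise vary adversarially, and the labels on $A_\bot$ are unrestricted.

**Assumption 3 (Crease Margin).** The labels are binary, and $m^*,r^*$ are indicators of halfspaces with unit normals $M,R$. There is $\rho\in(0,1]$ such that every $x$ with $r^*(x)=0$ satisfies
$$(M^\top x)^2+(R^\top x)^2\ge\rho^2\|x\|^2 .$$

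This holds, for example, if the classifier has a margin on the inputs it keeps. The integer program of Mozannar et al. assumes a margin for both halfspaces at all points.

**Noise.** A *noise witness* is a variable $T\in[0,1]$, observed with each training example, such that $\mathbb E[T\mid x]\ge\ell^*(x)$. The basic case is the constant $T=\eta$, which expresses the Massart condition $\ell^*(x)\le\eta$. A random witness, such as a flag for annotator disagreement, does not have to fire on the examples that are actually misclassified.

## 4 Linear Program Formulation for the Realizable Setting

Draw two independent samples and solve two feasibility problems.

1. On the first sample, find $M_1,\dots,M_C$ with $(M_y-M_b)^\top x\ge1$ for every example with $h\ne y$ and every $b\ne y$. Set $\hat m(x)=\arg\max_aM_a^\top x$.
2. On the second sample, find $R$ with $R^\top x\ge1$ whenever $\hat m(x)\ne y$, and $R^\top x\le-1$ whenever $h\ne y$. Set $\hat r(x)=\mathbb I_{R^\top x>0}$.

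**Theorem 1.** *Suppose a linear classifier $m^*$ and a halfspace rejector $r^*$ have zero system error and satisfy Assumption 2. Given $\tilde O(Cd^2/\gamma\epsilon\delta)$ examples, with probability at least $1-\delta$ both programs are feasible and $L(\hat m,\hat r)\le\epsilon$.*

*Proof sketch.* The human's mistakes are a clean, $\gamma$-dense sample of the kept region, so $\hat m$ is almost always right there. Its remaining mistakes lie in the deferred region, and $r^*$ separates them from the human's. ∎

Complete proofs are in Appendix A.

**Coverage.** Under Assumption 2, every system satisfies $\mathbb P(r=1,\ r^*=0)\le L(m,r)/\gamma$. An accurate system therefore defers little more often than the reference system does.

## 5 Noise-Tolerant Deferral

### 5.1 Derivation of the Algorithm

We first solve a *selection problem* with at most three actions. Each example reveals $X$ and, for each action $i$, a loss $F_i$ and an allowance $T_i$, both in $[0,1]$. Write $f_i(x)$ and $t_i(x)$ for their conditional means. The goal is a policy $\pi$ whose expected loss is not much larger than its expected allowance.

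**Features.** We use the following form of the Forster transform. It follows by applying Theorem 1.5 of Diakonikolas et al. (2023) recursively; see their Proposition 7.1.

**Fact 1.** *Given a finite multiset of nonzero vectors in $\mathbb Q^{d'}$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V$ of dimension $r\ge1$ and an isomorphism $A:V\to\mathbb R^r$ with two properties. At least an $r/d'$ fraction of the vectors lie in $V$. Over those vectors, $Av/\|Av\|$ has second moment matrix at least $I/(2r)$.*

The *Forster map* sends $v\in V$ to $Av/\|Av\|$ and every other $v$ to $0$. Suppose $w^\top v$ is nonzero on the whole multiset. Normalizing the functional $w^\top A^{-1}$ gives a unit linear form $Z$ in the Forster map with
$$|Z|\le1,\qquad \mathbb E Z^2\ge\frac1{2d'},\qquad \operatorname{sign}Z=\operatorname{sign}(w^\top v)\ \text{ wherever } Z\ne0. \tag{1}$$
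The expectation is over the whole multiset.

For a multiset $\nu$ of inputs, let $u_\nu(x)$ be the concatenation of $x/\|x\|$, a Forster map of $x$, and a Forster map of $x\otimes x$. A *test* is a set $\{x:\mu(u_\nu(x))>\theta\}$, where $\mu$ is a monomial of degree at most $q$ and $\theta\in\mathbb R$.

**Algorithm (`SplitMerge`).** The parameters are $q$, $K$, $\kappa$ and $\beta$. Let $G$ be the vector of all losses and allowances. Start from the trivial partition of the input space, and compute all averages on the sample.

1. For each part, compute $u_\nu$ from the sample points $\nu$ in that part. Call the part *splittable* if $|\mathrm{Cov}_\nu(G_j,\mathbb I_S)|>\kappa$ for some coordinate $j$ and test $S$.
2. If the splittable parts have total mass at most $\epsilon/4$, stop. On each part, output the action minimizing $\mathbb E_\nu[F_i-KT_i]$.
3. Otherwise, cut each splittable part by such a test. Merge parts whose means of $G$ lie in the same box of a grid of side $\beta$. Return to step 1.

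The analysis rests on the following object, which may depend on the unknown reference system.

**Definition 1 (Certificate).** A $(q,\Gamma,K)$-*certificate* for $\nu$ is an action $i$ and two polynomials $W,W_0$ in $u_\nu(x)$. Each has degree at most $q$ and coefficients of total absolute value at most $\Gamma$. They must satisfy:

- (a) $W\ge0$ and $W_0\ge0$ on $\nu$;
- (b) at every $x\in\nu$, either $f_i(x)\le t_i(x)$ or $W\le W_0$;
- (c) $\mathbb E_\nu W=1$ and $\mathbb E_\nu W_0\le1-1/K$.

Thus $W$ puts weight on inputs where action $i$ is within its allowance, and $W_0$ bounds the weight that falls elsewhere.

**Proposition 1.** *Let $K\ge1$. Suppose every finite multiset from a set of probability one has a $(q,\Gamma,K)$-certificate, for every valid choice of Forster maps. Then `SplitMerge` can be run with $(d^q\Gamma K/\epsilon)^{O(1)}\log(2/\delta)$ examples, in time polynomial in that number, so that with probability at least $1-\delta$,*
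$$\mathbb E[F_{\pi(X)}]\le K\,\mathbb E[T_{\pi(X)}]+\epsilon .$$

*Proof sketch.* Conditions (a) and (b) give $f_iW\le t_iW+f_iW_0$. On a part that cannot be split, the expectations of these products approximately factor. Condition (c) then gives $\mathbb E_\nu f_i\le K\,\mathbb E_\nu t_i$, up to a small error. ∎

The next two lemmas supply the certificates.

**Lemma 1 (One Halfspace).** *Suppose there are two actions and a halfspace $Q$ with $f_1\le t_1$ on $Q$ and $f_2\le t_2$ off $Q$. For every integer $k\ge1$, every $\nu$ has a certificate with*
$$q=2k+2,\qquad \Gamma=8(2d^2)^{k+1},\qquad K=(2d)^{1/(2k)}.$$

*Proof sketch.* By (1), the ratios of consecutive even moments of $Z$ increase within $[1/(2d),1]$. So under one of the weights $Z^{2j}$ with $j<k$, the kurtosis of $Z$ is at most $(2d)^{1/k}$. A quartic factor then selects one sign of $Z$. ∎

**Lemma 2 (Two Halfspaces).** *Suppose Assumption 3 holds and $T$ is a noise witness. Let the three actions be the two predictions and deferral, each with its 0-1 loss and with allowance $T$. For $\zeta\in(0,1]$, every $\nu$ has a certificate with*
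$$q=O\big(\zeta^{-2}\log(d/\rho\zeta)\big),\qquad \Gamma=(d/\rho\zeta)^{O(q)},\qquad K=1+\zeta .$$

*Proof sketch.* The Forster map of $x\otimes x$ makes the product $(M^\top x)(R^\top x)$ large on a noticeable set. Away from the crease, one of its factors is large too. The signs of the product and of that factor determine the cell, and one weight controls both. ∎

### 5.2 Theoretical Guarantees

Each guarantee holds with probability at least $1-\delta$. The time bounds also bound the sample size, and they omit a factor $\mathrm{poly}(\log(2/\delta))$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $T$ is a noise witness. For every integer $k\ge1$, an algorithm running in time $d^{O(k)}\,\mathrm{poly}(C/\gamma\epsilon)$ returns a system with*
$$L(\hat m,\hat r)\le(2d)^{1/k}\Big(1+\frac{C-1}{\gamma}\Big)\,\mathbb E[T]+\epsilon .$$

*Proof sketch.* A tournament among the classes finds a classifier that is rarely wrong on the same example as the human. Each match is an instance of Lemma 1. The rejector is another instance, in which the joint errors are added to the allowance. ∎

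For constant $k$ the algorithm runs in polynomial time. For $k=\lceil\log_2 2d\rceil$, the leading factor is at most $2$ and the dependence on dimension is $d^{O(\log d)}$.

Next we remove the bound on the noise. Let $L_{\mathrm{Bayes}}$ be the least error of any measurable system. A *second label* is a draw $Y'$ from the law of $Y$ given $X$, independent of $(Y,H)$ given $X$. This is a stronger form of data access than Section 3 provides.

**Theorem 3.** *Suppose the Bayes-optimal system satisfies Assumption 1, and*
$$\big|\mathbb P(H=Y\mid x)-\max_ap_a(x)\big|\ge\gamma\quad\text{for all }x .$$
*Given a second label for each example, an algorithm running in time $d^{O(k)}\,\mathrm{poly}(C/\gamma\epsilon)$ returns a system with*
$$L(\hat m,\hat r)\le\frac{4(2d)^{1/k}}{\gamma^2}\,L_{\mathrm{Bayes}}+\epsilon .$$

Finally we drop the fallibility condition.

**Theorem 4.** *Suppose Assumption 3 holds and $T$ is a noise witness. For every human and every $\zeta\in(0,1]$, an algorithm running in time $\exp\!\big(O(\zeta^{-2}\log^2(d/\rho\zeta))\big)\,\mathrm{poly}(1/\epsilon)$ returns a system with*
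$$L(\hat m,\hat r)\le(1+\zeta)\,\mathbb E[T]+\epsilon .$$

**Corollary 1.** *Consider an intersection of two halfspaces with unit normals $w_1,w_2$. It is PAC learnable in time $\exp(O(\log^2(d/\rho)))\,\mathrm{poly}(1/\epsilon)$ under every distribution whose support satisfies $(w_1^\top x)^2+(w_2^\top x)^2\ge\rho^2\|x\|^2$.*

The systems in this section are branching programs, not halfspace pairs. For Theorem 4, improper output is necessary unless NP has randomized quasi-polynomial algorithms, because the hard instances of Blum and Rivest (1988) have inverse-polynomial margins.

## 6 Conclusion

A fallible human makes realizable LWD-H polynomial for every feature distribution, and makes the noisy problem approximable in quasi-polynomial time. For arbitrary humans, the only obstacle to quasi-polynomial learning in the binary case is data near the crease.

The case where both conditions fail contains the general two-halfspace problem, and we do not resolve it. We also do not know whether the factor $1/\gamma$ in Theorem 2 is necessary, or whether a dimension-free factor is achievable in polynomial time. The exponents in Proposition 1 are large, and we make no claim about the practical performance of `SplitMerge`.

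## A Deferred Proofs

We repeatedly use one observation. On a finite set of inputs, an arbitrarily small change of intercepts makes all linear comparisons strict without changing any decision.

### A.1 Section 4 (Linear Programs)

**Proof of Theorem 1.** Let the second sample have size $n_2=O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$, and put $\epsilon_1=\gamma\delta/(3n_2)$.

By realizability, an example with $h\ne y$ almost surely has $r^*(x)=0$ and $y=m^*(x)$. So the parameters of $m^*$, made strict and rescaled, satisfy the first program.

The predictions of a linear classifier on $n$ points are determined by the signs of at most $nC^2$ linear functions of its $Cd$ parameters. There are therefore $(nC)^{O(Cd)}$ prediction patterns. The standard bound for consistent hypotheses shows that $\tilde O(Cd/\epsilon_1)$ examples give
$$\mathbb P(H\ne Y,\ \hat m(X)\ne Y)\le\epsilon_1$$
with probability at least $1-\delta/3$.

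On $\{r^*=0\}$ the label equals $m^*(X)$, and the human errs with conditional probability at least $\gamma$. Hence
$$\mathbb P(r^*(X)=0,\ \hat m(X)\ne Y)\le\epsilon_1/\gamma=\delta/(3n_2).$$
With probability at least $1-\delta/3$, no example in the second sample is of this kind. Then $r^*=1$ at all mistakes of $\hat m$, and $r^*=0$ at all mistakes of the human. So the second program is feasible.

Any solution has zero system error on the second sample. For fixed $\hat m$, the error pattern is determined by the pattern of a halfspace. The same standard bound gives $L(\hat m,\hat r)\le\epsilon$, except with probability $\delta/3$. ∎

### A.2 Section 5.1 (`SplitMerge`)

**Proof of Proposition 1.** Assume $\epsilon\le1$. We have $\Gamma\ge1$, because $\mathbb E_\nu W=1$ and all features lie in $[-1,1]$. Set
$$\kappa=\frac{\epsilon}{80K\Gamma},\qquad \beta=\frac1{\lceil2/(\epsilon\kappa)\rceil},\qquad N=\beta^{-6},\qquad\tau=\frac{\epsilon\kappa}{8N}.$$
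The vector $G$ has at most six coordinates, so each round starts with at most $N$ parts. Hats denote averages over the full sample.

*Termination.* Let $\Phi=\sum_B\hat{\mathbb P}(B)\,\|\hat{\mathbb E}[G\mid B]\|^2$, summed over the parts $B$. Then $0\le\Phi\le6$. Cutting $B$ by a test $S$ of conditional mass $p$ increases $\Phi$ by
$$\hat{\mathbb P}(B)\sum_j\frac{\mathrm{Cov}_\nu(G_j,\mathbb I_S)^2}{p(1-p)}\ \ge\ 4\kappa^2\,\hat{\mathbb P}(B).$$
So the cuts in one round gain at least $\epsilon\kappa^2$. Merging loses the variance of the merged means within their boxes, which is at most $6\beta^2/4\le\epsilon\kappa^2/2$. Hence step 3 is executed at most $12/(\epsilon\kappa^2)$ times.

Each part has $d^{O(q)}$ monomials, and only thresholds at sample values need to be tried. These values are signed square roots of rationals, so they can be compared exactly. The output of Fact 1 can be checked, so repetition makes its total failure probability at most $\delta/2$.

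*Uniform convergence.* A monomial in $u_\nu(x)$ is zero if a subspace condition that it involves fails. Otherwise it equals $P(x)/\sqrt{P'(x)}$, where $\deg P\le2q$ and $\deg P'\le4q$. So each test is a Boolean combination of $O(1)$ polynomial inequalities of degree at most $4q$.

Let $\mathcal S$ be the class of sets computed from such inequalities by Boolean circuits of size $s=O(N/(\epsilon\kappa^2))$. It contains every final part, every union of final parts, and every intersection of a final part with a test.

One inequality is a linear threshold in at most $(d+1)^{4q}$ monomials. By Sauer's lemma, $\mathcal S$ has at most $\exp(O(s(d+1)^{4q}\log(ns)))$ patterns on $n$ points. Put $g(x)=\mathbb E[G\mid x]$. By symmetrization and Hoeffding's inequality, a sample of the stated size satisfies the following with probability at least $1-\delta/2$:
$$\big|(\hat{\mathbb E}-\mathbb E)[G_j\mathbb I_S]\big|\le\tau,\qquad\big|(\hat{\mathbb E}-\mathbb E)[g_j\mathbb I_S]\big|\le\tau\qquad\text{for all }j\text{ and }S\in\mathcal S. \tag{2}$$
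The two population means are equal, so $|\hat{\mathbb E}[(G_j-g_j)\mathbb I_S]|\le2\tau$.

*A part that cannot be split.* Let $B$ be a final part that is not splittable and has $\hat{\mathbb P}(B)\ge\epsilon/(4N)$. Let $\nu$ be its sample. By (2), $|\mathbb E_\nu[(G_j-g_j)\mathbb I_S]|\le\kappa$ when $S$ is a test or the whole space. Hence $|\mathrm{Cov}_\nu(g_j,\mathbb I_S)|\le3\kappa$ for every test.

A monomial satisfies $\mu=-1+\int_{-1}^1\mathbb I_{\mu>\theta}\,d\theta$, so $|\mathrm{Cov}_\nu(g_j,\mu)|\le6\kappa$. The covariances of $g_j$ with $W$ and $W_0$ are therefore at most $6\Gamma\kappa$ in absolute value.

Conditions (a) and (b) give $f_iW\le t_iW+f_iW_0$ on $\nu$. Averaging and using (c),
$$\mathbb E_\nu f_i\le\mathbb E_\nu t_i+(1-1/K)\,\mathbb E_\nu f_i+18\Gamma\kappa .$$
Thus $\mathbb E_\nu[f_i-Kt_i]\le18K\Gamma\kappa$. Returning to the observed variables,
$$\mathbb E_\nu[F_i-KT_i]\le18K\Gamma\kappa+(1+K)\kappa\le\epsilon/4 .$$
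The action chosen on $B$ does at least as well.

*Summing over parts.* The splittable parts have total mass at most $\epsilon/4$, and so do the parts lighter than $\epsilon/(4N)$. On these we use $F_i-KT_i\le1$. Hence $\hat{\mathbb E}[F_\pi-KT_\pi]\le3\epsilon/4$. By (2), the population value exceeds this by at most $3(1+K)\tau\le\epsilon/4$. ∎

### A.3 Section 5.1 (Certificates)

All expectations in this subsection are over $\nu$.

**Proof of Lemma 1.** Choose $w$ so that, on $\nu$, $w^\top x$ is positive on $Q$ and negative off $Q$. Take $Z$ from (1) with $d'=d$. Put $m_j=\mathbb EZ^{2j}>0$, with $m_0=1$. Then
$$\prod_{j=0}^{k-1}\frac{m_jm_{j+2}}{m_{j+1}^2}=\frac{m_{k+1}}{m_k}\cdot\frac1{m_1}\le2d .$$
So some $j<k$ has $\Lambda:=m_jm_{j+2}/m_{j+1}^2\le K^2$. Cauchy–Schwarz gives $\Lambda\ge1$. Let $c=(m_{j+2}/m_j)^{1/4}\le1$, and define the nonnegative polynomials
$$U_\pm=Z^{2j}(c\pm Z)^4,\qquad U_0=Z^{2j}(c^2-Z^2)^2 .$$
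With $\alpha=c^2m_{j+1}$ we have $c^4m_j=m_{j+2}=\alpha\sqrt\Lambda$. Expanding,
$$\tfrac12\,\mathbb E[U_++U_-]=\alpha(2\sqrt\Lambda+6),\qquad\mathbb EU_0=\alpha(2\sqrt\Lambda-2).$$

Suppose $\mathbb EU_+\ge\alpha(2\sqrt\Lambda+6)$. In the other case, use $U_-$ and action 2 symmetrically. Take action 1, with $W=U_+/\mathbb EU_+$ and $W_0=U_0/\mathbb EU_+$.

If $Z>0$, then $x\in Q$ and $f_1\le t_1$. If $Z\le0$, then $|c+Z|\le c-Z$, so $U_+\le U_0$. This proves (b). For (c),
$$\mathbb EW_0\le1-\frac4{\sqrt\Lambda+3}\le1-\frac1{\sqrt\Lambda}\le1-\frac1K .$$

The degrees are at most $2k+2$. As polynomials in $Z$, both $U_+$ and $U_0$ have coefficient sum at most $16$ in absolute value. The form $Z$ has coefficient sum at most $\sqrt d$. Finally, Jensen's inequality gives $\mathbb EU_+\ge2m_{j+2}\ge2(2d)^{-(k+1)}$. Together these give the stated $\Gamma$. ∎

**Proof of Lemma 2.** Perturb the intercepts and renormalize $M$ and $R$, so that neither form vanishes on $\nu$, no decision on $\nu$ changes, and Assumption 3 holds on $\nu$ with $\rho/2$. Put
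$$Z_M=M^\top x/\|x\|,\qquad Z_R=R^\top x/\|x\| .$$
The product $(M^\top x)(R^\top x)$ is linear in $x\otimes x$. By (1), there is a unit form $Z$ with $\mathbb EZ^2\ge1/(2d^2)$ that has the sign of $Z_MZ_R$ wherever it is nonzero. Let $\sigma=1-1/K=\zeta/(1+\zeta)\le1/2$.

*Case 1: $\mathbb E[Z^2(Z_M^2+Z_R^2)]\le\frac{\sigma\rho^2}{4}\,\mathbb EZ^2$.* Choose deferral, with
$$W=\frac{Z^2}{\mathbb EZ^2},\qquad W_0=\frac4{\rho^2}(Z_M^2+Z_R^2)\,W .$$
Where $r^*=0$ we have $W\le W_0$. Where $r^*=1$, deferral has conditional loss $\ell^*(x)$, which is within the allowance. The case hypothesis gives (c). The degrees are at most $4$, and the coefficient sums are polynomial in $d/\rho$.

*Case 2: the inequality fails.* Put $Z_2=Z$. For one choice of $Z_1\in\{Z_M,Z_R\}$,
$$\mathbb E[Z_1^2Z_2^2]\ge\lambda:=\frac{\sigma\rho^2}{16d^2}.$$
On each open quadrant of $(Z_1,Z_2)$, the signs of $Z_M$ and $Z_R$ are both fixed. So the reference system takes a single action there. It suffices to concentrate a weight on one quadrant.

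*Step 1: making both magnitudes nearly constant.* Let $\theta=\sigma^2/4$ and $k=\lceil72\theta^{-1}\ln(1/\lambda)\rceil$. Put $\varphi(a,b)=\ln\mathbb E[Z_1^{2a}Z_2^{2b}]$. For integers $a,b\in[k,2k)$, let $\mathbb E'$ be expectation under $\nu$ reweighted in proportion to $Z_1^{2a}Z_2^{2b}$. Put $\xi_l=Z_l/\sqrt{\mathbb E'Z_l^2}$ for $l=1,2$.

Fix $b$, and write $\Delta_a=\varphi(a+1,b)-\varphi(a,b)$ for $a\ge0$. These numbers are nonpositive because $|Z_1|\le1$, and nondecreasing by Cauchy–Schwarz. Therefore
$$k\Delta_k\ \ge\ \varphi(k,b)-\varphi(0,b)\ \ge\ \varphi(2k,2k)\ \ge\ 2k\ln\lambda, \tag{3}$$
where the last step is Jensen's inequality. Also,
$$0\le\ln\mathbb E'\xi_1^8=\Delta_{a+1}+\Delta_{a+2}+\Delta_{a+3}-3\Delta_a\le3(\Delta_{a+3}-\Delta_a).$$
Summed over $a\in[k,2k)$, the right side telescopes to at most $-9\Delta_k\le18\ln(1/\lambda)$. The same holds for $\xi_2$ with the roles of $a$ and $b$ exchanged. Averaging over all pairs, some $(a,b)$ satisfies
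$$\ln\mathbb E'\xi_1^8+\ln\mathbb E'\xi_2^8\le\frac{36\ln(1/\lambda)}k\le\frac\theta2\le\ln(1+\theta).$$
Fix this pair. For $y\ge0$,
$$(1-y)^4\le(1-y)^2(y^2+2y+3)=y^4-4y+3 .$$
Since $\mathbb E'\xi_l^2=1$, we obtain
$$\mathbb E'(1-\xi_l^2)^4\le\theta,\qquad\mathbb E'\xi_l^8\le1+\theta\qquad(l=1,2). \tag{4}$$

*Step 2: choosing the quadrant.* For $e\in\{\pm1\}^2$, define
$$U^e=(1+e_1\xi_1)^2(1+e_2\xi_2)^2,$$
$$U_0^e=(1-\xi_1^2)^2(1+e_2\xi_2)^2+(1+e_1\xi_1)^2(1-\xi_2^2)^2 .$$
If $e_l\xi_l\le0$, then $(1+e_l\xi_l)^2\le(1-\xi_l^2)^2$. So $U^e\le U_0^e$ outside the open quadrant with signs $e$.

The average of $\mathbb E'U^e$ over $e$ is $\mathbb E'[(1+\xi_1^2)(1+\xi_2^2)]\ge3$. By Cauchy–Schwarz and (4), the average of $\mathbb E'U_0^e$ is at most
$$2\sqrt\theta\,\big(1+(1+\theta)^{1/4}\big)\le\tfrac94\sigma .$$
Hence some $e$ has $\sigma\,\mathbb E'U^e-\mathbb E'U_0^e\ge\tfrac34\sigma$. For this $e$, we have $\mathbb E'U_0^e\le\sigma\,\mathbb E'U^e$ and $\mathbb E'U^e\ge3/4$.

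Let $W$ and $W_0$ be $Z_1^{2a}Z_2^{2b}U^e$ and $Z_1^{2a}Z_2^{2b}U_0^e$, both divided by the mean of the first. Choose the action that the reference system takes on quadrant $e$. Then (a), (b) and (c) hold.

The degrees are at most $8k+6$. The normalizing mean is at least $\tfrac34\lambda^{2k}$. By (3) and monotonicity, $\mathbb E'Z_l^2\ge\lambda^2$. Each $Z_l$ has coefficient sum at most $d$. So $\Gamma=(d/\lambda)^{O(k)}$, as claimed. ∎

### A.4 Section 5.2 (Guarantees)

Theorems 2 and 3 are both instances of the next statement.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. Suppose each example carries variables $T,T^1,\dots,T^C\in[0,1/\gamma]$ such that*
$$\mathbb E[T\mid x]\ge\ell^*(x)\ \text{ for all }x,\qquad\mathbb E[T^a\mid x]\ge s_a(x)\ \text{ for all }x\notin A_a .$$
*Let $K=(2d)^{1/(2k)}$. In time $d^{O(k)}\mathrm{poly}(C/\gamma\epsilon)$ one can find a system with*
$$L(\hat m,\hat r)\le K\,\mathbb E[T]+\frac{K^2}\gamma\,\mathbb E\Big[\sum_{b\ne\hat m(X)}T^b\Big]+\epsilon .$$

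*Proof.* We call Proposition 1 with Lemma 1 at most $C^2$ times. Each call uses fresh examples, failure probability $\delta/C^2$ and accuracy $\epsilon'=\gamma\epsilon/(2KC^2)$.

Two adjustments preserve the hypothesis of Lemma 1. We may multiply all losses and allowances by $\gamma/2$ to bring them into $[0,1]$, scaling the accuracy likewise. We may also restrict a call to a previously computed region, by multiplying them by its indicator.

*The classifier.* Let $S^a=\mathbb I_{Y=a,\,H\ne a}$, which has conditional mean $s_a$. Start from the constant classifier $\hat m_1\equiv1$. For $b=2,\dots,C$ and each $a<b$, solve the following selection problem on the region $\{\hat m_{b-1}=a\}$:

- action 1 discards class $b$, with loss $S^b$ and allowance $T^b$;
- action 2 discards class $a$, with loss $S^a$ and allowance $T^a$.

Let $\hat m_b(x)$ be the surviving class. A halfspace that contains $A_a$ and misses $A_b$ satisfies the hypothesis of Lemma 1.

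Put $\hat m=\hat m_C$. At each $x$, every class other than $\hat m(x)$ is discarded exactly once. Let $D=\mathbb I_{Y\ne\hat m(X),\,Y\ne H}$, so that $D=\sum_{b\ne\hat m(X)}S^b$. Summing the guarantees of all these calls gives
$$\mathbb E[D]\le K\,\mathbb E\Big[\sum_{b\ne\hat m(X)}T^b\Big]+C^2\epsilon' . \tag{5}$$

*The rejector.* For each $a$, solve a selection problem on $\{\hat m=a\}$. Action 1 predicts $a$, with loss $\mathbb I_{Y\ne a}$. Action 2 defers, with loss $\mathbb I_{H\ne Y}$. Both have allowance $T+D/\gamma$.

Let $Q$ be a halfspace that contains $A_a$ and misses $A_\bot$. Within the region $\{\hat m=a\}$, the hypothesis of Lemma 1 holds in each of three cases.

- If $x\in A_a$, then $x\in Q$, and action 1 has conditional loss $\ell^*(x)$.
- If $x\in A_\bot$, then $x\notin Q$, and action 2 has conditional loss $\ell^*(x)$.
- If $x\in A_b$ for a class $b\ne a$, then $\mathbb E[D\mid x]\ge s_b(x)\ge\gamma$. The conditional allowance is at least $1$ and covers both actions.

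Summing over $a$ gives $L(\hat m,\hat r)\le K(\mathbb E[T]+\mathbb E[D]/\gamma)+C\epsilon'$. Substituting (5) completes the proof. ∎

**Proof of Theorem 2.** On $A_b$ with $b\ne a$, we have $s_a\le1-p_b=\ell^*$. On $A_\bot$, we have $s_a\le\mathbb P(H\ne Y\mid x)=\ell^*$. So Proposition 2 applies with $T^a=T$. The sum has $C-1$ terms, and $K\le K^2=(2d)^{1/k}$. ∎

**Proof of Theorem 3.** Take the Bayes-optimal system as the reference. On $A_a$, the gap gives $s_a\ge p_a-\mathbb P(H=Y\mid x)\ge\gamma$, which is Assumption 2.

Off $A_a$ we have $1-p_a\ge\gamma$. Indeed, on $A_b$ with $b\ne a$, we have $1-p_a\ge s_b\ge\gamma$. On $A_\bot$, we have $p_a\le\mathbb P(H=Y\mid x)-\gamma\le1-\gamma$.

Define
$$T^a=\gamma^{-1}\,\mathbb I_{Y=a,\ H\ne a,\ Y'\ne a},\qquad T=\sum_aT^a=\gamma^{-1}\,\mathbb I_{H\ne Y,\ Y'\ne Y}.$$
By conditional independence, $\mathbb E[T^a\mid x]=s_a(1-p_a)/\gamma$. This is at least $s_a$ off $A_a$, and at least $1-p_a=\ell^*$ on $A_a$. On $A_\bot$, summing over $a$ gives $\mathbb E[T\mid x]\ge\sum_as_a=\ell^*$. So Proposition 2 applies.

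It remains to bound $\mathbb E[T]$. Since $\mathbb P(Y'\ne Y\mid x)=1-\sum_ap_a^2\le2(1-\max_ap_a)$,
$$\gamma\,\mathbb E[T\mid x]\le\min\big\{\mathbb P(H\ne Y\mid x),\ 2(1-\max_ap_a(x))\big\}\le2\ell^*(x).$$
Thus $\mathbb E[T]\le2L_{\mathrm{Bayes}}/\gamma$, and
$$L(\hat m,\hat r)\le\Big(K+\frac{K^2}\gamma\Big)\mathbb E[T]+\epsilon\le\frac{4K^2}{\gamma^2}\,L_{\mathrm{Bayes}}+\epsilon .$$
∎

**Proof of Theorem 4.** Apply Proposition 1 with the certificates of Lemma 2. A policy over the three actions is a classifier-rejector pair, and its expected loss is the system error. The running time follows from $d^q\Gamma=\exp(O(\zeta^{-2}\log^2(d/\rho\zeta)))$. ∎

**Proof of Corollary 1.** Use the reduction of Mozannar et al. (2023). Let the human always predict the negative label, let $m^*$ be the first halfspace, and let $r^*$ be the complement of the second. This system has zero error, so $T=0$ is a noise witness, and Assumption 3 holds. Apply Theorem 4 with $\zeta=1$, and answer "negative" wherever the learned system defers. ∎
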